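# Crossover Improves the Approximation Ratio of Pareto Optimization for Monotone Submodular Maximization with Many Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Pareto optimization algorithm GSEMO for maximizing a monotone submodular function on $n$ elements under any number of linear cost constraints, with one objective per cost. Let $P$ bound the population size, which can be exponential, and let $K$ be the largest size of a feasible set. With mutation alone, the algorithm reaches ratio $1/e-\epsilon$ in $O(nP\log(2K)/\epsilon)$ expected iterations. The constant $1/e$ is exact. For every $\epsilon>0$ and every $k$ there are instances on which, starting from the empty set, the algorithm exceeds $1/e+\epsilon$ within $n^k$ iterations only with probability $O(n^{-k})$. In these instances $P$, $K$ and the number of constraints are large constants depending on $\epsilon$ and $k$. Crossover breaks this barrier on every instance. With union crossover the algorithm reaches ratio $0.44$ in $O(nP\log(2K)+P^2)$ expected iterations, and with uniform crossover the last term becomes $2^KP^2$. In particular, under at most $\log_2 n$ constraints with 0/1 costs and unit budgets, the polynomial-time approximation threshold of the algorithm is exactly $1/e$ without crossover and at least $0.44$ with uniform crossover.

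## 1 Introduction

A set function is submodular if the gain from adding an element can only shrink as the set grows. It is monotone if that gain is never negative. Coverage, influence and entropy are standard examples. In applications such a function is maximized while money, time, energy or other resources stay within their budgets. For one linear cost constraint, greedy selection with partial enumeration achieves the optimal ratio $1-1/e$ (Sviridenko, 2004). For a fixed number of constraints, $1-1/e-\epsilon$ is achievable (Kulik et al., 2013).

Evolutionary algorithms approach these problems with general-purpose operators. They keep a population, create offspring by *mutating* one member or by *crossing* two members, and discard inferior sets. In Pareto optimization, a set is inferior when another set has at least its value at no greater cost.

For one cost constraint, Qian et al. (2017) and Bian et al. (2020) proved the ratio $\frac12(1-1/e)$ for evolutionary algorithms. Zhu, Basu and Pavan (2024) raised it to $1/2$ with evo-SMC. Liu and Qian (2025) proved $1/2$ for the Pareto algorithm POMC and $0.6174$ for a new algorithm, EPOL.

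These analyses follow a sequence of single-element insertions and so recover the guarantee of a greedy algorithm. Crossover plays no part in them. This leaves open whether the ability to combine two members of a population adds any approximation power. We ask:

*Can crossover give a better worst-case approximation ratio than mutation attains in any polynomial amount of time?*

### 1.1 Our Contributions

We answer the question affirmatively for Pareto optimization when the number of cost constraints is not fixed. Throughout, the objective is monotone submodular, $P$ bounds the population size, and $K$ is the largest size of a feasible set.

1. **Mutation achieves $1/e-\epsilon$ for any number of constraints** (Theorem 1). The expected time is $O(nP\log(2K)/\epsilon)$.
2. **Crossover achieves $0.44$** (Theorem 4). Once mutation stops making progress, the population always contains two members whose union is feasible and is a $0.44$-approximation. Finding this union takes $O(P^2)$ further expected iterations with union crossover, and $O(2^KP^2)$ with uniform crossover.
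3. **Mutation cannot beat $1/e$** (Theorem 6). Starting from the empty set, no running time of the form $g(d,K,P)\,n^{O(1)}$ gives $1/e+\epsilon$, where $d$ is the number of constraints and $g$ is arbitrary. This holds for every unbiased mutation operator that flips exactly one bit with at least constant probability.

Corollary 12 combines these results into a polynomial versus superpolynomial separation on a single class of instances.

**Table 1: Guarantees for evolutionary algorithms.** The time bounds behind the last two rows depend on $P$ as stated above.

| Algorithm | Cost constraints | Ratio |
|---|---|---|
| evo-SMC (Zhu et al., 2024) | one | $1/2$ |
| POMC (Liu and Qian, 2025) | one | $1/2$ |
| EPOL (Liu and Qian, 2025) | one | $0.6174$ |
| GSEMO, mutation only (this work) | any number | $1/e-\epsilon$, tight |
| GSEMO with crossover (this work) | any number | $0.44$ |

Some dependence on $P$ is unavoidable, because the problem contains maximum independent set, which is NP-hard to approximate within $n^{1-\epsilon}$ (Zuckerman, 2007). Our hard instances use a very large constant number of constraints. We claim no separation, and no improved ratio, for a single constraint.

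### 1.2 Additional Related Work

Friedrich and Neumann (2015) analyzed GSEMO for submodular functions under cardinality and matroid constraints. Wigney and Neumann (2026) use one objective per cost to solve several problems in one run, with uniform costs inside each constraint. Qian et al. (2020) added crossover to Pareto optimization under a cardinality constraint. Their worst-case guarantee equals the one known for mutation.

Crossover is known to give speed-ups on benchmark functions (Jansen and Wegener, 2002; Dang et al., 2023), on Ising trees (Sudholt, 2005) and for shortest paths (Doerr et al., 2012). Closest in spirit is Sutton (2021), whose genetic algorithm solves Closest String in fixed-parameter time and loses this property without crossover. We know of no earlier separation in the worst-case approximation ratio for a submodular problem.

Two of our tools come from elsewhere. Comparing a solution with a random remaining part of the optimum follows the analysis of Residual Random Greedy (Buchbinder et al., 2014). The histories in Section 5 are the configurations of an occurrence net (Nielsen et al., 1981).

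**Organization.** Section 2 fixes notation. Sections 3 and 4 prove the guarantees without and with crossover. Section 5 proves the lower bound, and Section 6 concludes. Two estimates needed in Section 5 are proved in the appendix.

## 2 Preliminaries

Let $V$ be a ground set of size $n\ge2$. Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. We write $f(Y\mid S)=f(S\cup Y)-f(S)$, and abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ by $S+x$ and $S-x$.

Each element $x$ has a nonzero cost vector $c(x)\in\mathbb R_{\ge0}^d$, and $c(S)=\sum_{x\in S}c(x)$. Vectors are compared coordinatewise.

**Problem 1.** Given $f$, $c$ and a budget vector $\beta$, maximize $f(S)$ subject to $c(S)\le\beta$.

We denote the optimal value by OPT and the largest size of a feasible set by $K$. A *packing instance* has $c(x)\in\{0,1\}^d$ for all $x$ and $\beta=(1,\dots,1)$.

A set $S$ *weakly dominates* $X$ if $f(S)\ge f(X)$ and $c(S)\le c(X)$. It *strictly dominates* $X$ if in addition $(f(S),c(S))\ne(f(X),c(X))$. Let $P$ be the largest size of a family of feasible sets in which no set weakly dominates another. Then $P$ is at most the number of distinct cost vectors of feasible sets.

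**Operators.** *Standard mutation* flips the membership of each element independently with probability $1/n$. More generally, an *unbiased mutation* draws a number $\ell$ from some distribution and flips a uniformly random set of $\ell$ elements.

*Uniform crossover* of $S$ and $S'$ keeps $S\cap S'$ and includes each element of their symmetric difference independently with probability $1/2$. *Union crossover* returns $S\cup S'$.

**Oracles.** The function $f$ is given by a value oracle. Each iteration makes at most one query, and we measure time in iterations.

## 3 Pareto Optimization with Mutation

Algorithm 1 is GSEMO started from the empty set, with an optional crossover step.

> **Algorithm 1: Pareto optimization**
>
> Set $\mathcal P\leftarrow\{\emptyset\}$ and repeat the following steps.
>
> 1. Choose $S\in\mathcal P$ uniformly at random.
> 2. If crossover is enabled, then with probability $1/2$ choose $S'\in\mathcal P$ uniformly and independently, and replace the working copy of $S$ by the crossover of $S$ and $S'$.
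> 3. Mutate $S$ to obtain $X$.
> 4. If $X$ is feasible and no member of $\mathcal P$ strictly dominates it, delete all members that $X$ weakly dominates and insert $X$.
>
> At any time, the output is the most valuable member of $\mathcal P$.

**Theorem 1.** *For every instance of Problem 1 and every $\epsilon\in(0,1)$, Algorithm 1 with standard mutation finds a feasible set of value at least $(1/e-\epsilon)\mathrm{OPT}$ in $O(nP\log(2K)/\epsilon)$ expected iterations. The hidden constant is absolute.*

Fix an optimal set $O$ and scale $f$ so that $f(O)=1$. For $A\subseteq O$, let $S_A$ be a most valuable member of $\mathcal P$ with $c(S_A)\le c(A)$, and put $F(A)=f(S_A)$. The empty set never leaves $\mathcal P$, so $S_A$ exists. The value $F(A)$ is monotone in $A$, never decreases during the run, and satisfies $F(\emptyset)=0$.

For $o\in O\setminus A$, the improvement available from inserting $o$ into $S_A$ is
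$$\xi(A,o)=\max\{0,\ f(S_A+o)-F(A+o)\}.$$
Let $A_t$ contain each element of $O$ independently with probability $t$. Define
$$\varphi(t)=\mathbb E F(A_t),\qquad h(t)=\sum_{o\in O}\mathbb E f(o\mid S_{A_t-o}),\qquad \nu(t)=\sum_{o\in O}\mathbb E\,\xi(A_t-o,o).$$

**Definition 1.** The population is *$\eta$-stable* if $\int_0^1\nu(t)\,dt\le\eta$.

Since $\varphi'(t)=\sum_{o\in O}\mathbb E[F(A_t+o)-F(A_t-o)]$, we have
$$\varphi'(t)\ge h(t)-\nu(t).\tag{1}$$
The event $o\notin A_t$ is independent of $A_t-o$. Together with submodularity, this gives
$$(1-t)h(t)=\mathbb E\sum_{o\in O\setminus A_t}f(o\mid S_{A_t})\ \ge\ \mathbb E f(O\setminus A_t\mid S_{A_t}).\tag{2}$$

**Lemma 2.** *An $\eta$-stable population satisfies $\varphi(t)\ge(1-t)\ln\frac1{1-t}-\eta$ for all $t\in[0,1)$.*

*Proof.* Order $O$ arbitrarily. By submodularity, a subset of $O$ is worth at least the sum of the marginal gains that its elements have in this ordering of $O$. Hence $\mathbb E f(O\setminus A_t)\ge1-t$.

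By monotonicity, (2) now gives $(1-t)h(t)\ge1-t-\varphi(t)$. Using (1),
$$\left(\frac{\varphi(t)}{1-t}\right)'\ge\frac{1-\nu(t)}{1-t}.$$
Integrating from $0$ yields $\varphi(t)/(1-t)\ge\ln\frac1{1-t}-\eta/(1-t)$. ∎

**Bound on the number of iterations.**

**Lemma 3.** *With standard mutation, and with or without crossover, the expected total number of iterations that begin with a population that is not $\eta$-stable is at most $2enP(1+\ln K)/\eta$.*

*Proof.* Let $\Pi=\int_0^1\varphi(t)\,dt/t$. This potential never decreases. Since $\varphi(t)\le\Pr[A_t\neq\emptyset]\le\min\{1,Kt\}$, it lies in $[0,1+\ln K]$.

Fix $B\subseteq O$ and $o\in B$ with $\xi(B-o,o)>0$. Then $o\notin S_{B-o}$. With probability at least $1/(2enP)$, the iteration selects $S_{B-o}$, skips crossover, and flips only $o$. The offspring costs at most $c(B)$, so $F(B)$ rises by at least $\xi(B-o,o)$.

These events are disjoint for different $o$. The expected increase of $F(B)$ is therefore at least $\sum_{o\in B}\xi(B-o,o)/(2enP)$. Averaging over $B=A_t$, the expected increase of $\varphi(t)$ is at least $t\nu(t)/(2enP)$.

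Thus an iteration that begins unstable raises $\Pi$ by at least $\eta/(2enP)$ in expectation. Summing over all iterations proves the lemma. ∎

Take $\eta=\epsilon$ and $t=1-1/e$. By Lemma 2, an $\epsilon$-stable population has a member of value at least $1/e-\epsilon$. Lemma 3 bounds the expected time to reach such a population, which proves Theorem 1.

## 4 Pareto Optimization with Crossover

**Theorem 4.** *For every instance of Problem 1, Algorithm 1 with standard mutation and crossover finds a feasible set of value at least $0.44\,\mathrm{OPT}$. The expected number of iterations is $O(nP\log(2K)+P^2)$ with union crossover, and $O(nP\log(2K)+2^KP^2)$ with uniform crossover.*

Progress from $S_A$ is slow only when $S_A$ already captures much of the value of $O\setminus A$. Likewise, progress from $S_{O\setminus A}$ is slow only when that set captures much of the value of $A$. Two stalled members therefore complement each other.

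**Lemma 5.** *Every $0.001$-stable population has two members, possibly equal, whose union is feasible and has value greater than $0.44$.*

*Proof.* Put $\eta=0.001$. Let $\rho$ be the largest value of a feasible union of two members. For $A\subseteq O$ and $B=O\setminus A$, the set $S_A\cup S_B$ costs at most $c(O)$. By monotonicity and submodularity,
$$1\le f(S_A\cup S_B\cup O)\le\rho+f(B\mid S_A)+f(A\mid S_B).$$

Take $A=A_t$, so that $B$ is distributed as $A_{1-t}$. For $t\le1/2$, applying (2) at $t$ and at $1-t$ gives
$$1-\rho\le(1-t)h(t)+t\,h(1-t)\le(1-t)\bigl(h(t)+h(1-t)\bigr).$$
Divide by $1-t$ and integrate over $[1/4,1/2]$. This shows that $\int_{1/4}^{3/4}h\ge(1-\rho)\ln\frac32$. By (1) and Lemma 2,
$$\rho\ge\varphi(3/4)\ge\tfrac34\ln\tfrac43+(1-\rho)\ln\tfrac32-2\eta.$$
Hence
$$\rho\ge\frac{\frac34\ln\frac43+\ln\frac32-2\eta}{1+\ln\frac32}>0.4405.\qquad∎$$

*Proof of Theorem 4.* By Lemma 3, the expected number of iterations that do not begin $0.001$-stable is $O(nP\log(2K))$.

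In every other iteration, the pair from Lemma 5 is crossed with probability at least $1/(2P^2)$. Its union has at most $K$ elements, so uniform crossover produces the union with probability at least $2^{-K}$. Union crossover always produces it. Mutation then changes nothing with probability $(1-1/n)^n\ge1/4$.

The expected number of stable iterations until success is therefore at most $8P^2$ with union crossover, and at most $8\cdot2^KP^2$ with uniform crossover. ∎

## 5 Mutation Cannot Beat $1/e$

**Theorem 6.** *Fix $\epsilon,\gamma>0$ and an integer $k\ge1$. For every sufficiently large $n$ there is a packing instance on $n$ elements, with a weighted coverage objective, that has the following properties.*

1. *The parameters $d$, $K$ and $P$ are bounded by a function of $\epsilon$ and $k$.*
2. *Run Algorithm 1 without crossover, using any unbiased mutation that flips exactly one element with probability at least $\gamma$. With probability $1-O(n^{-k})$, every feasible set generated in the first $n^k$ iterations has value at most $(1/e+\epsilon)\mathrm{OPT}$.*

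*The hidden constant depends only on $\epsilon$, $k$ and $\gamma$.*

Standard mutation qualifies with $\gamma=1/e$. Since $k$ is arbitrary, a union bound shows that polynomially many independent restarts do not help either.

In our instance, whenever a member has collected a small amount of new material, the population already holds a replacement that dominates it. The replacement spends its value on overlapping the elements that could still be added. We cut each replacement into many tiny elements, so that mutation cannot transfer it whole to another member. These elements then need replacements of their own. The main task is to show that this recursion ends and that its errors stay small.

We prove the bound $1/e+6\epsilon$ for $\epsilon<1/10$, which suffices after rescaling $\epsilon$. Put $G=\lceil1/\epsilon\rceil$. We will later choose a small $\delta<\epsilon/2$, and then a large integer $m$. The letter $C$ denotes constants that depend only on $\epsilon$, and **not on $\delta$ or $m$**.

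### 5.1 The Objective

We build a collection of *batches*, starting with a root batch $0$. A batch $u$ has $m$ output *tokens*, $\mathrm{out}(u)=\{(u,1),\dots,(u,m)\}$. It also has a set $\mathrm{in}(u)$ of input tokens, which are outputs of earlier batches. The root has no inputs.

The *ancestors* of $u$ are the batches that produce its inputs, together with their ancestors. Let $H(u)$ consist of $u$ and its ancestors. For a token set $X$, let $H(X)$ consist of the root, the producers of the tokens in $X$, and their ancestors.

**Definition 2.** A *history* is a set $H$ of batches that contains the root, is closed under ancestors, and has pairwise disjoint input sets. Its *cut* is
$$\mathrm{cut}(H)=\bigcup_{u\in H}\mathrm{out}(u)\ \setminus\ \bigcup_{u\in H}\mathrm{in}(u).$$
A token set $X$ is *consistent* if $H(X)$ is a history and $X\subseteq\mathrm{cut}(H(X))$.

Each batch $u$ carries three kinds of data:

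- a *mass* $\mu_u$;
- a random variable $\theta_u$, uniform on $\{1,\dots,m\}$ and independent of all other $\theta_q$;
- nonnegative random variables $y_u^0,\dots,y_u^G$, each of mean $\mu_u$, which depend only on the variables $\theta_q$ of the ancestors of $u$.

For the root, $\mu_0=1$ and $y_0^g=1$ for all $g$. For a token $x=(u,i)$, put
$$\mu(x)=\mu_u/m,\qquad y_x^g=y_u^g\,\mathbf 1[\theta_u=i].$$
For a token set $X$, let $\mu(X)$ and $y_X^g$ be the sums over its tokens. With any subscript, $y$ denotes the average $\frac1{G+1}\sum_{g=0}^Gy^g$. The objective is
$$f(X)=\mathbb E\max_{x\in X}y_x,\qquad f(\emptyset)=0.$$

This randomness serves only to define $f$. The function is a weighted coverage function, in which $x$ covers the region under the graph of $y_x$. We have $f(X)\le\mu(X)$, with equality when $X$ lies in the outputs of one batch. In particular, $f(\mathrm{out}(0))=1$.

**Definition 3.** A consistent set $X$ is *safe* if $\mu(X)<\epsilon$, or if $\mu(X\setminus\mathrm{out}(p))<\delta$ for some batch $p\ne0$. It is *critical* if it is not safe, but satisfies one of these conditions with $2\epsilon$ and $2\delta$ in place of $\epsilon$ and $\delta$.

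The construction proceeds in rounds $1,2,\dots$, and the root belongs to round $0$. In each round, for every critical set $X$ of existing tokens that has not yet been treated, we create a batch $u$ with $\mathrm{in}(u)=X$. Then $H(u)=H(X)\cup\{u\}$ is a history. Define
$$R_u=\mathrm{cut}(H(u))\setminus\mathrm{out}(u),\qquad v_u=\epsilon+\mu(R_u),\qquad \mu_u=\max\{f(X),\epsilon/2\},$$
$$y_u^0=\mu_u,\qquad y_u^{g+1}=\frac{\mu_u}{v_u}\bigl(\epsilon+y^g_{R_u}\bigr)\quad(0\le g<G).\tag{3}$$
Thus $u$ places its mass on top of the remaining tokens $R_u$. Formula (3) also holds for the root, with $R_0=\emptyset$ and $v_0=\epsilon$.

The *waste* of a non-root batch is $\omega_u=\mu(\mathrm{in}(u))-\mu_u\ge0$. Sums over a history will always omit the root. Every history satisfies
$$\mu(\mathrm{cut}(H))=1-\sum_{u\in H}\omega_u.\tag{4}$$
Consequently $\sum_{u\in H}\omega_u\le1$, and every batch mass lies in $[\epsilon/2,1]$.

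The *parent* $p=p(u)$ is a batch that contributes the most mass to $\mathrm{in}(u)$. Let
$$a_u=\mu(\mathrm{in}(u)\setminus\mathrm{out}(p)),\qquad b_u=\mu(\mathrm{out}(p)\setminus\mathrm{in}(u))$$
be the masses added to and dropped from the parent. Then
$$\mu_u=\mu_p+a_u-b_u-\omega_u.\tag{5}$$

**Lemma 7.** *Every history satisfies $\sum_{u\in H}a_u\le C$. The construction stops after at most $D$ rounds, for an integer $D$ that depends only on $\epsilon$ and $\delta$.*

*Proof.* Let $X=\mathrm{in}(u)$. Sort the batches contributing to $X$ by decreasing contribution, and deal them alternately into two groups. The first group contributes mass at least $\mu(X)/2\ge\epsilon/2$, and the second at least $a_u/2$.

Call a token $x=(q,i)$ *active* if $\theta_q=i$. An active token has $y_x\ge\lambda:=\epsilon/(2G+2)$. Since $\mu_q\le1$, the probability that $X$ contains an active token of $q$ is at least $\mu(X\cap\mathrm{out}(q))$. A group contributing mass $z\le1$ therefore supplies an active token with probability at least $1-e^{-z}\ge z/2$.

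The two groups are independent. When both supply an active token, $y_X-\max_{x\in X}y_x\ge\lambda$. Hence $\mu(X)-f(X)\ge\lambda\epsilon a_u/16$. Also $\mu(X)-\epsilon/2\ge\epsilon/2$, so $\omega_u\ge\lambda\epsilon a_u/16$. The first claim now follows from (4).

Suppose $a_u<\delta$. Because $X$ is not safe, the parent of $u$ is the root, and $u$ consumes root tokens of mass more than $\epsilon/2$. A history therefore has at most $C/\delta+2/\epsilon$ non-root batches.

A batch created in round $r$ has an input created in round $r-1$, so its history has at least $r$ non-root batches. This bounds the number of rounds. ∎

Each round is finite, so the whole construction is finite. Write $\|Z\|=\mathbb E|Z|$, and let $\Delta_u^g=y_u^g-y^g_{\mathrm{in}(u)}$ be the change made by batch $u$. Every history satisfies
$$y^g_{\mathrm{cut}(H)}=1+\sum_{u\in H}\Delta_u^g.\tag{6}$$
The parent of $u$ was built without regard to the batches in $H(u)\setminus H(p(u))$. We measure their effect by
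$$s_u=\sum_{g=0}^G\ \sum_{q\in H(u)\setminus H(p(u))}\|\Delta_q^g\|.$$

The next two lemmas are proved in Appendix A. The first bounds the total change independently of $\delta$. The second says that added tokens overlap the parent by the intended fraction, up to an error controlled by this change.

**Lemma 8.** *Every history satisfies $\sum_{g=0}^G\sum_{u\in H}\|\Delta_u^g\|\le C$.*

**Lemma 9.** *Let $u$ have parent $p$, and put $w=\min\{1,\mu_p/v_p\}$. Then*
$$\mu(\mathrm{in}(u))-f(\mathrm{in}(u))\ \ge\ a_u\left(\frac{G}{G+1}\,w-C(b_u+s_u)\right).$$

**Lemma 10.** *If $\delta$ is small enough in terms of $\epsilon$, then every safe or critical set has value at most $1/e+6\epsilon$.*

*Proof.* For $z\ge0$ and $v\ge\epsilon$, define
$$\Phi(z,v)=\begin{cases}v\,e^{z/v-1}&z\le v,\\ z&z\ge v.\end{cases}$$
Then $\Phi(z,v)\ge z$. With $w=\min\{1,z/v\}$, the partial derivatives are
$$\partial_z\Phi=e^{w-1},\qquad \partial_v\Phi=(1-w)e^{w-1}.$$
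They are $C$-Lipschitz and satisfy $0\le\partial_v\Phi\le\partial_z\Phi\le1$. Put $\Phi_u=\Phi(\mu_u,v_u)$.

Call a non-root batch *small* if $\mu(\mathrm{in}(u))<2\epsilon$. For a small batch,
$$\Phi_u\le\Phi(0,1+\epsilon)+2\epsilon\le1/e+3\epsilon.$$

Now let $u$ be a non-root batch that is not small. Its input is critical, so its parent $p$ is not the root and $a_u<2\delta$. By (4),
$$\mu_u+v_u\le\mu_p+v_p-\omega_u.\tag{7}$$
We claim that
$$\Phi_u-\Phi_p\le\epsilon\,\omega_u+C\delta(a_u+s_u).\tag{8}$$

**Case 1: $\mu_u\le\mu_p$.** By (7) and $\partial_v\Phi\le\partial_z\Phi$,
$$\Phi_u\le\Phi(\mu_u,\ v_p+\mu_p-\mu_u)\le\Phi_p.$$

**Case 2: $\mu_u>\mu_p$.** Here $\mu_u=f(\mathrm{in}(u))$, and (5) gives $b_u+\omega_u<a_u<2\delta$. By (5) and (7),
$$\epsilon\le v_u\le v_p-(a_u-b_u).$$
Expand $\Phi$ at $(\mu_p,v_p)$, with $w=\min\{1,\mu_p/v_p\}$:
$$\Phi_u-\Phi_p\le e^{w-1}\bigl(w(a_u-b_u)-\omega_u\bigr)+Ca_u^2.$$
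The left side of Lemma 9 equals $\omega_u$ in this case, so
$$wa_u-\omega_u\le\omega_u/G+Ca_u(b_u+s_u).$$
Since $a_u,b_u<2\delta$ and $1/G\le\epsilon$, this proves (8).

Starting at any non-root batch $u$ and following parents, we reach a small batch before the root. This path lies in the history $H(u)$, and the sets $H(q)\setminus H(p(q))$ along it are disjoint. Summing (8) and using (4), Lemma 7 and Lemma 8 gives
$$\mu_u\le\Phi_u\le1/e+4\epsilon+C\delta.$$

Choose $\delta$ so that $C\delta\le\epsilon$. A critical set is the input of some batch $u$ and has value at most $\mu_u$. A safe set has mass at most $\epsilon$, or at most $\mu_p+\delta$ for a non-root batch $p$. All these bounds are at most $1/e+6\epsilon$. ∎

Fix this $\delta$, take $D$ from Lemma 7, and set $m=\lceil4Dk/\delta\rceil$.

### 5.2 The Costs

A *trace* is a token set $U$ with two properties:

- it contains at most one output of each batch;
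- whenever it contains an output of a non-root batch, it contains an input of that batch.

We introduce one constraint for each trace $U$. Its budget is $1$, and a token $x$ has cost $\mathbf 1[x\in U]$ in it. Every set $\mathrm{out}(u)$ is feasible, so $\mathrm{OPT}\ge1$.

A *path* is a sequence of tokens, each of which is an input of the batch producing the next. A path that starts at a root token is a trace. Every token ends such a path, so all cost vectors are nonzero.

**Lemma 11.**

1. *Every feasible token set is consistent.*
2. *For $u\ne0$, the set $\mathrm{out}(u)$ strictly dominates $\mathrm{in}(u)$.*
3. *For $u\neq0$, a set $Y\subseteq\mathrm{out}(u)$ is weakly dominated by no token set other than itself.*

*Proof.* (1) Let $X$ be feasible. Suppose that distinct batches $q,q'\in H(X)$ share an input $x_0$. Take three paths:

- one from a root token to $x_0$;
- one from $x_0$ through an output of $q$ to a token of $X$;
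- one from $x_0$ through an output of $q'$ to a token of $X$.

After $x_0$, the last two paths use no common batch, since the history of such a batch would contain both $q$ and $q'$. The first path uses only earlier batches. The union of the paths is thus a trace containing two tokens of $X$, a contradiction. So $H(X)$ is a history.

If some $x\in X$ were an input of a batch in $H(X)$, a single path from a root token would contain $x$ and another token of $X$. This is also impossible. Hence $X\subseteq\mathrm{cut}(H(X))$.

(2) We have $f(\mathrm{out}(u))=\mu_u\ge f(\mathrm{in}(u))$. The definition of a trace gives $c(\mathrm{out}(u))\le c(\mathrm{in}(u))$. This inequality is strict for a path from a root token that ends at an input of $u$.

(3) Subsets of $\mathrm{out}(u)$ are safe, so every non-root batch has an input outside $\mathrm{out}(u)$. From any token $x\notin Y$, follow such inputs back to the root. This gives a trace that contains $x$ and misses $Y$.

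Every set of cost at most $c(Y)$ is therefore a subset of $Y$. Proper subsets of $Y$ have smaller value. ∎

### 5.3 Proof of Theorem 6

The ground set contains $\lceil n^{r/(2D)}\rceil$ copies of each token created in round $r$. Copies have the same cost and cover the same region. There are $O(\sqrt n)$ copies in total. All remaining elements are *dummies*, which cover nothing and cost $1$ in every constraint.

A feasible set is either a single dummy or a set of copies of distinct tokens. In the latter case we identify it with its token set. A single dummy is strictly dominated by $\emptyset$ and is never accepted. The parameters $d$, $K$ and $P$ are bounded independently of $n$, which proves the first part of the theorem.

For $1\le r\le D$, put $t_r=\lceil n^{1-(2r-1)/(4D)}\rceil$. We show that the following three events all hold with probability $1-O(n^{-k})$.

**(a) For every batch $u$ of round $r$, the population contains $\mathrm{out}(u)$ after $t_r$ iterations and at all later times.**

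By Lemma 11(3), a subset of $\mathrm{out}(u)$ is accepted when generated, and stays represented afterwards. A given missing token is added to a given represented subset with probability at least $\gamma n^{r/(2D)-1}/P$ per iteration.

Divide the first $t_r$ iterations into $m$ blocks, one for each token of $u$. The probability that some block fails to supply the next token is $\exp(-\Omega(n^{1/(4D)}))$. There are only constantly many batches.

**(b) No input set of a batch of round $r$ is generated as a feasible offspring in the first $t_r$ iterations.**

Such a set has mass at least $\epsilon$. It therefore has at least $\epsilon m\ge4Dk$ tokens, all from rounds before $r$. Each must have been inserted by a mutation that produced a feasible set, and that mutation inserted at most $K$ elements.

Given their number, the elements inserted by an unbiased mutation form a uniformly random set outside the selected member. For mutations with at most $K$ insertions, reveal these elements one at a time. This gives at most $Kt_r$ draws. Each draw has conditional probability $O(n^{(r-1)/(2D)-1})$ of being a token from a round before $r$. The probability of at least $4Dk$ such draws is at most
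$$\left(O\bigl(t_r\,n^{(r-1)/(2D)-1}\bigr)\right)^{4Dk}=\left(O\bigl(n^{-1/(4D)}\bigr)\right)^{4Dk}=O(n^{-k}).$$

**(c) In the first $n^k$ iterations, no feasible offspring arises by inserting more than $4k$ elements.**

All inserted elements would have to be tokens rather than dummies. This has probability $O(n^{-2k})$ per iteration.

**Justification of the bound.** Assume (a), (b) and (c). We show by induction that all members are safe during the first $n^k$ iterations. The empty set is safe.

Consider a feasible offspring $X$ of a safe member, other than a dummy. It is consistent by Lemma 11(1). By (c), the inserted tokens have mass at most $4k/m\le\delta$. Deletions only reduce the masses in Definition 3, so $X$ is safe or critical.

If $X$ is critical, then $X=\mathrm{in}(u)$ for a batch $u$ of some round $r$. By (b), at least $t_r$ iterations have already been completed. By (a), the population contains $\mathrm{out}(u)$, so $X$ is rejected by Lemma 11(2). This completes the induction.

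Every feasible offspring is therefore safe, critical or a dummy. By Lemma 10 its value is at most $1/e+6\epsilon$, while $\mathrm{OPT}\ge1$. ∎

### 5.4 The Separation

**Corollary 12.** *Consider packing instances with $d\le\log_2n$, and Algorithm 1 with standard mutation. Fix $\epsilon\in(0,1)$.*

1. *With uniform crossover, the algorithm reaches ratio $0.44$ on every instance in $O(n^3)$ expected iterations.*
2. *Without crossover, it reaches ratio $1/e-\epsilon$ on every instance in $O(n^2\log n/\epsilon)$ expected iterations.*
3. *Without crossover, its worst-case expected time to exceed ratio $1/e+\epsilon$ grows faster than every polynomial in $n$.*

*Proof.* On this class, $P\le2^d\le n$ and $K\le d$. Theorems 4 and 1 give the first two claims. For each fixed $k$, the instances of Theorem 6 belong to the class for all large $n$, and they require $\Omega(n^k)$ expected iterations. ∎

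## 6 Conclusions

For monotone submodular maximization with an unrestricted number of linear cost constraints, mutation-only Pareto optimization has approximation threshold exactly $1/e$ in time polynomial in $n$ and the population bound $P$. The populations at which mutation stalls always contain the two parts of a $0.44$-approximation, and one crossover can join them.

We have not determined the exact threshold with crossover. It is also open whether the factor $2^K$ is necessary for uniform crossover, and whether a separation occurs with a small number of constraints.

## A Omitted Proofs in Section 5

**Proof of Lemma 8.** The parent relation makes $H$ a tree rooted at $0$. Let $L$ be its number of leaves.

An output of a leaf either lies in $\mathrm{cut}(H)$ or is counted in $a_u$ for the batch $u\in H$ that consumes it. Each leaf has mass at least $\epsilon/2$, so $L\epsilon/2\le1+\sum_{u\in H}a_u$. By Lemma 7, $L\le C$.

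Along a root-to-leaf path, (5) telescopes to $\sum b_u\le1+\sum a_u\le C$. The $L$ such paths cover the tree. Hence
$$\sum_{u\in H}(a_u+b_u+\omega_u)\le C.\tag{9}$$

Define
$$\Gamma_g=\sum_{u\in H}\|\Delta_u^g\|,\qquad \Lambda_g=\sum_{u\in H}\|y_u^g-y_{p(u)}^g\|.$$
By (5) and (9), $\Lambda_0=\sum_{u\in H}|\mu_u-\mu_{p(u)}|\le C$. Also $\|y^g_{p(u)}-y^g_{\mathrm{in}(u)}\|\le a_u+b_u$, so
$$\Gamma_g\le\Lambda_g+C.\tag{10}$$

We have $y^g_{R_u}=y^g_{\mathrm{cut}(H(u))}-y^g_u$. With $p=p(u)$, equation (6) therefore gives
$$\|y^g_{R_u}-y^g_{R_p}\|\le\|y^g_u-y^g_p\|+\sum_{q\in H(u)\setminus H(p)}\|\Delta_q^g\|.$$
The sets $H(u)\setminus H(p(u))$ are disjoint along each root-to-leaf path. Summing over the tree,
$$\sum_{u\in H}\|y^g_{R_u}-y^g_{R_{p(u)}}\|\le\Lambda_g+L\Gamma_g.$$

The map $Z\mapsto Z/\|Z\|$ is $(2/\epsilon)$-Lipschitz on the set $\{\|Z\|\ge\epsilon\}$. Moreover $\|\epsilon+y^g_{R_u}\|=v_u\ge\epsilon$ and $\mu_u\le1$. So (3) implies
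$$\Lambda_{g+1}\le\Lambda_0+\frac2\epsilon\bigl(\Lambda_g+L\Gamma_g\bigr).\tag{11}$$

Apply (10) and (11) inductively up to $g=G$. Since $G$ depends only on $\epsilon$, every $\Gamma_g$ is bounded by a constant that depends only on $\epsilon$. ∎

**Proof of Lemma 9.** Put $X=\mathrm{in}(u)$ and $Y=X\cap\mathrm{out}(p)$. Pointwise,
$$\max_{x\in X}y_x\le y_Y+\sum_{x\in X\setminus Y}\max\{0,y_x-y_Y\}.$$
Taking expectations,
$$\mu(X)-f(X)\ge\sum_{x\in X\setminus Y}\mathbb E\min\{y_x,y_Y\}.\tag{12}$$

With any subscript, let $\hat y=\frac1{G+1}\sum_{g<G}y^g$. Then $\hat y\le y$, and $\mathbb E\hat y=\frac G{G+1}\mathbb Ey$. By (3),
$$y_p\ge w\,\hat y_{R_p}.\tag{13}$$
Fix $x\in X\setminus Y$, and let $q\ne p$ be the batch that produces it.

**Case 1: $q\in H(p)$.** Since $X$ is consistent, no batch of $H(p)$ consumes $x$. Thus $x\in R_p$, and (13) gives $\min\{y_x,y_p\}\ge w\hat y_x$.

The variable $\theta_p$ is independent of $(y_x,y_p)$. It selects a token of $Y$ with probability $1-b_u/\mu_p$. Hence
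$$\mathbb E\min\{y_x,y_Y\}\ge\Bigl(1-\frac{b_u}{\mu_p}\Bigr)\frac{G}{G+1}\,w\,\mu(x)\ge\mu(x)\Bigl(\frac G{G+1}\,w-\frac{2b_u}\epsilon\Bigr).$$

**Case 2: $q\notin H(p)$.** The variable $\theta_q$ is independent of $(y_q,y_Y)$, and $\|y_p-y_Y\|=b_u$. Therefore
$$\mathbb E\min\{y_x,y_Y\}=\frac1m\,\mathbb E\min\{y_q,y_Y\}\ge\frac1m\bigl(\mathbb E\min\{y_q,y_p\}-b_u\bigr).\tag{14}$$

The set $H'=H(p)\cup H(q)$ is contained in $H(X)$, so it is a history. Its cut contains $Y$, because $X$ is consistent. Its cut also contains $\mathrm{out}(q)$, because $q$ is an ancestor of no batch in $H'$. By (6),
$$y_q^g\le y^g_{\mathrm{cut}(H')}-y^g_Y=y^g_{R_p}+y^g_{\mathrm{out}(p)\setminus Y}+\sum_{q'\in H'\setminus H(p)}\Delta^g_{q'}.$$
It follows that $\mathbb E\max\{0,\hat y_q-\hat y_{R_p}\}\le b_u+s_u$. By (13),
$$\mathbb E\min\{y_q,y_p\}\ge w\,\mathbb E\min\{\hat y_q,\hat y_{R_p}\}\ge\frac G{G+1}\,w\,\mu_q-b_u-s_u.$$
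Substitute this into (14), and use $\mu(x)=\mu_q/m$ and $\mu_q\ge\epsilon/2$:
$$\mathbb E\min\{y_x,y_Y\}\ge\mu(x)\Bigl(\frac G{G+1}\,w-\frac{2(2b_u+s_u)}\epsilon\Bigr).$$

The tokens of $X\setminus Y$ have total mass $a_u$. Summing the bounds from the two cases in (12) proves the lemma. ∎
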